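# Randomized Multiple-Cut Methods for Uncertain LMIs: Cube-Root Iteration Bounds at Fixed Accuracy and Matrix Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many robust control problems ask for $n$ design variables that satisfy an $s\times s$ linear matrix inequality (LMI) for every value of an uncertain parameter. We give a randomized algorithm with two possible outcomes. It returns, within a risk $\delta$, a design whose violation probability is at most $\varepsilon$, or it certifies that the normalized LMI has no solution with margin $\gamma$. Each iteration reweights many sampled cuts at once by solving one least-squares problem. For fixed $s$, $\varepsilon$ and $\delta$, the number of iterations is $O(n^{1/3}\ln(e/\gamma))$. The corresponding powers of $n$ are $2$ for stochastic ellipsoid methods and $1/2$ for interior-point methods applied to a scenario program. The saving comes from discarding the few samples that obstruct a long step. A second algorithm needs $n^{1/3}(s/\varepsilon)^{2/3}+s/\varepsilon$ iterations up to logarithmic factors. The bounds count sequential linear solves in exact arithmetic, not total work.

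**Keywords:** Robust control; Parameter-dependent linear matrix inequalities; Randomized algorithms; Multiple cuts; Iteration complexity.

## 1. INTRODUCTION

Robust and gain-scheduled controllers are often obtained from an LMI whose coefficients depend on an uncertain parameter. When the dependence is nonlinear, the LMI cannot in general be checked for all parameter values. A standard remedy is to sample the parameter and accept a design that fails on a set of probability at most $\varepsilon$ (Tempo, Calafiore, and Dabbene, 2004).

The stochastic ellipsoid method (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) finds such a design with about $n^2$ updates, where $n$ is the number of design variables. In this section we omit logarithmic factors unless they are displayed. Wada and Fujisaki (2008) proposed to use several cuts in a single update. They proved that $q$ pairwise obtuse cuts are worth at least $q$ ordinary updates. Such cuts need not exist, so the worst-case count is unchanged. This leaves the question of how far simultaneous cuts can reduce the number of updates on every instance.

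Two other approaches give better worst-case counts. Optimal cutting plane methods need about $n$ updates (Vaidya, 1996; Jiang et al., 2020). Alternatively, one can draw about $n/\varepsilon$ samples (Calafiore and Campi, 2006) and solve the sampled problem by an interior-point method. For an $s\times s$ LMI this takes about $\sqrt{ns/\varepsilon}$ linear solves (Nesterov and Nemirovskii, 1994), and for scalar inequalities about $\sqrt n$ (Lee and Sidford, 2014). To our knowledge, no earlier method has a smaller power of $n$ together with a logarithmic dependence on the feasibility margin $\gamma$.

In this paper, we go below the square root by using the tolerance $\varepsilon$ inside the solver. For fixed matrix size, accuracy and risk, our first algorithm needs $O(n^{1/3}\ln(e/\gamma))$ least-squares solves in exact arithmetic. It requires no angle condition and works for any distribution of the parameter. Our second algorithm gives a deterministic tradeoff for any finite system of LMIs with a normalized margin. If $B$ is the classical interior-point iteration bound and $V\ge B$ of the LMIs may be left unsatisfied, then $O(B\,(B/V)^{1/3})$ iterations suffice. We also show that an exponent below $1/3$ would carry over to approximate $\ell_1$ regression.

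Several ingredients come from earlier work. Describing an ellipsoid by weights on the cuts is due to Burrell and Todd (1985). Our reweighting step is of the type used by Dikin (1967) and Chubanov (2015). Removing congested constraints and charging them to a least-squares energy is the idea of Christiano et al. (2011) for maximum flow. That idea gives cube-root bounds for regression with polynomial dependence on the accuracy (Chin et al., 2013; Ene and Vladu, 2019). Interior-point methods below the square root are known for special structures, such as network flows (Mądry, 2013) and M-matrices (Vladu, 2025). In scenario optimization, samples are discarded to improve the cost (Campi and Garatti, 2011).

What is new here is that discarding, with the discarded weights frozen, accelerates the solution of arbitrary LMIs while the dependence on $\gamma$ stays logarithmic. Some structure is necessary: a black-box convex function can require about $\sqrt n$ rounds even with polynomially many subgradients per round (Bubeck et al., 2019).

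Section 2 defines the problem. Section 3 presents and analyzes the first algorithm, and Section 4 the second. Section 5 gives examples and the reduction from regression. Section 6 concludes.

## 2. PROBLEM FORMULATION

We study the robust feasibility problem

$$\text{Find } z\in\mathbb R^n\quad\text{s.t. } F(z,\theta)\doteq F_0(\theta)+\sum_{j=1}^n z_jF_j(\theta)\succ0\quad\forall\theta\in\Theta, \tag{1}$$

where the $F_j$ are measurable functions with values in the real symmetric $s\times s$ matrices. Several LMIs are treated as the diagonal blocks of one.

Let $\mathcal P$ be a probability measure on $\Theta$ from which we can sample. A point $z$ is a *probabilistic solution* with accuracy $\varepsilon\in(0,1)$ if

$$\mathcal P\{\theta: F(z,\theta)\succ0\}\ge1-\varepsilon.$$

For $\gamma\in[0,1]$, the set of normalized solutions with margin $\gamma$ is

$$\mathcal S_\gamma\doteq\{z:\gamma I\preceq F(z,\theta)\preceq I\quad\forall\theta\in\Theta\}.$$

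Given $\varepsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$, we want either a probabilistic solution, with a risk of error at most $\delta$, or a proof that $\mathcal S_\gamma$ is empty.

*Remark 1.* The upper bound $F\preceq I$ fixes the scale. Given an initial ellipsoid $\mathcal E_0$, scale each $F(\cdot,\theta)$ so that $-I\preceq F\preceq I$ on $\mathcal E_0$. Then $\mathcal S_\gamma=\emptyset$ implies that no point of $\mathcal E_0$ has margin $\gamma$. If $z^*\in\mathcal E_0\cap\mathcal S_\gamma$, then $F\succeq0$ on $(1-\gamma/2)z^*+(\gamma/2)\mathcal E_0$. The matching volume threshold for the stochastic ellipsoid method is therefore $(\gamma/2)^n\,\mathrm{Vol}(\mathcal E_0)$, for which its stopping rule allows about $2n(n+1)\ln(2/\gamma)$ cuts.

Throughout, $\|\cdot\|$ is the Frobenius norm and arithmetic is exact. An *iteration* consists of one least-squares solve and the ensuing update.

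## 3. RANDOMIZED ALGORITHM

We draw $\theta_1,\dots,\theta_N$ independently from $\mathcal P$ and allow $V$ of them to be violated, where

$$h\doteq n\ln\frac{512s^2}{\varepsilon}+\ln\frac4\delta,\qquad N\doteq\Big\lceil\frac{32h}{\varepsilon}\Big\rceil,\qquad V\doteq\frac{\varepsilon N}2. \tag{2}$$

For $x=(t,\xi)\in\mathbb R\times\mathbb R^n$, define the linear maps

$$A_i(x)\doteq\begin{bmatrix}tF_0(\theta_i)+\sum_j\xi_jF_j(\theta_i)&0\\0&t\end{bmatrix},\qquad i=1,\dots,N,$$

and put $\nu\doteq N(s+1)$. If $A_i(x)\succ0$, then $t>0$ and $F(\xi/t,\theta_i)\succ0$.

Each sample carries a weight matrix $Y_i\succeq0$. An eigenvector $u$ of $Y_i$ defines the cut $u^{\mathrm T}A_i(x)u\ge0$, and its eigenvalue is the weight of that cut. Together the weights define the possibly degenerate ellipsoid

$$\mathcal E(Y)\doteq\Big\{z:\sum_{i=1}^N\|Y_i^{1/2}A_i(1,z)Y_i^{1/2}\|^2\le\nu^2\Big\}.$$

Given a set $\mathcal I$ of active indices and a shift $\tau\ge0$, an iteration computes any minimizer $x$ of

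$$\sum_{i\in\mathcal I}\|Z_i\|^2,\qquad Z_i\doteq I-Y_i^{1/2}\big(A_i(x)+\tau I\big)Y_i^{1/2}. \tag{3}$$

The residuals $Z_i$ at a minimizer satisfy the normal equations

$$\sum_{i\in\mathcal I}\operatorname{tr}\big(Z_iY_i^{1/2}A_i(x')Y_i^{1/2}\big)=0\qquad\forall x'\in\mathbb R^{n+1}. \tag{4}$$

For a step $\beta>0$ such that $\beta\|Z_i\|\le1$ for all $i\in\mathcal I$, the update is

$$Y_i^+\doteq Y_i^{1/2}(I+\beta Z_i)Y_i^{1/2}\quad(i\in\mathcal I),\qquad Y_i^+\doteq Y_i\quad(i\notin\mathcal I). \tag{5}$$

We will need the residual of the same pair $(x,\tau)$ under the new weight. Write $Y_i^+=G_iG_i^{\mathrm T}$ with $G_i=Y_i^{1/2}(I+\beta Z_i)^{1/2}$. By the polar decomposition of $G_i$, that residual is orthogonally similar to

$$I-G_i^{\mathrm T}\big(A_i(x)+\tau I\big)G_i=(1-\beta)Z_i+\beta Z_i^2. \tag{6}$$

The step is limited by the largest residual. The following algorithm therefore deactivates samples with large residuals. It reactivates all samples at the start of each *epoch*.

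**Algorithm 1.**

1. Set $U:=V/2$ and $Y_i:=I$ for all $i$.
2. Start an epoch: set $\mathcal I:=\{1,\dots,N\}$ and $a:=0$.
3. If $\sum_{i=1}^N\operatorname{tr}Y_i>\nu/\gamma$, stop and report $\mathcal S_\gamma=\emptyset$.
4. Solve (3) with $\tau=0$ and set $E:=\sum_{i\in\mathcal I}\|Z_i\|^2$. If $E<U$, stop and return $z:=\xi/t$.
5. Set $W_i:=(U/E)Z_i$ for $i\in\mathcal I$, and
$$\rho:=\max\Big\{5,\ \max_{i\in\mathcal I}\|W_i\|\Big\},\qquad\alpha:=\frac1{2\rho}.$$
Apply (5) with $\beta=\alpha U/E$.
6. Remove from $\mathcal I$ every $i$ with $\|W_i\|>5$.
7. Set $a:=a+\alpha$. If $a\ge1$, go to Step 2. Otherwise go to Step 3.

We first show that the update never cuts off a solution, whichever samples are inactive.

**Theorem 2.** *Suppose that the weights are obtained from $Y_i=I$ by finitely many updates (5), each with its own $\mathcal I$, $\tau$ and admissible $\beta$. Then $\mathcal S_0\subseteq\mathcal E(Y)$. Moreover, if $\sum_i\operatorname{tr}Y_i>\nu/\gamma$, then $\mathcal S_\gamma=\emptyset$.*

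**Proof.** The condition $\beta\|Z_i\|\le1$ preserves $Y_i\succeq0$. By (4), an update does not change the linear function $x'\mapsto\sum_{i=1}^N\operatorname{tr}(Y_iA_i(x'))$. For $z\in\mathcal S_0$ we have $0\preceq A_i(1,z)\preceq I$, and hence

$$\sum_{i=1}^N\operatorname{tr}\big(Y_iA_i(1,z)\big)=\sum_{i=1}^N\operatorname{tr}A_i(1,z)\le\nu. \tag{7}$$

The Frobenius norm of a positive semidefinite matrix is at most its trace, so (7) gives $z\in\mathcal E(Y)$. If $z\in\mathcal S_\gamma$, then $A_i(1,z)\succeq\gamma I$, and (7) gives $\gamma\sum_i\operatorname{tr}Y_i\le\nu$. □

The next theorem bounds both the number of iterations and the number of samples that are lost. It is deterministic.

**Theorem 3.** *Let $\theta_1,\dots,\theta_N$ be arbitrary and let $2\le V<N$. Algorithm 1 stops after at most*

$$39\,\nu\,V^{-2/3}\ln(e/\gamma) \tag{8}$$

*iterations. If it stops at Step 4, then $t>0$ and $F(z,\theta_i)\succ0$ for all but at most $V$ indices $i$.*

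**Proof.** Since $\beta\|Z_i\|=\alpha\|W_i\|\le1/2$, all updates are admissible and all weights remain positive definite. Also $\beta\le\alpha\le1/10$.

*Discards within an epoch.* Consider the first $q$ updates of an epoch, indexed by $k=1,\dots,q$. Put

$$R_k\doteq\sum_{i\in\mathcal I}\|W_i\|^2=\frac{U^2}{E_k}\le U,$$

and let $D_k\le R_k$ be the part of this sum due to the indices removed at Step 6.

For an index that is kept, the matrix (6) equals $Z_i((1-\beta)I+\alpha_kW_i)$. Its norm is at most $(1+5\alpha_k)\|Z_i\|$. Using the old minimizer as a trial point in the next least-squares problem gives, for $k<q$,

$$E_{k+1}\le(1+5\alpha_k)^2E_k\,(1-D_k/R_k).$$

Since $E_{k+1}\ge U>0$, we may take reciprocals. The inequalities $(1+u)^{-2}\ge1-2u$ and $(1-u)^{-1}\ge1+u$, valid for $0\le u<1$, yield

$$R_{k+1}\ge(1-10\alpha_k)(R_k+D_k)\ge R_k+D_k-20\alpha_kU. \tag{9}$$

We sum (9) over $k<q$ and use $\sum_{k<q}\alpha_k<1$ and $D_q\le R_q\le U$. The result is

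$$\sum_{k=1}^qD_k\le22\,U. \tag{10}$$

Each removed index contributes more than $25$ to this sum. Thus fewer than $U$ indices are inactive at any time.

*Length of an epoch.* Put $\bar\rho=5U^{1/3}\ge5$. An update with $\rho\le\bar\rho$ has $\alpha\ge1/(10U^{1/3})$. Since $\sum_{k\le q}\alpha_k<1.1$, there are at most $11U^{1/3}$ such updates. An update with $\rho>\bar\rho$ removes an index with $\|W_i\|^2>25U^{2/3}$. By (10), there are at most $U^{1/3}$ of these. An epoch therefore contains at most $12U^{1/3}$ updates.

*Number of epochs.* Let $\Phi\doteq\sum_{i=1}^N\ln\det Y_i$, which is initially zero. Equation (4) with $x'=x$ and $\tau=0$ reads $\sum_{\mathcal I}\operatorname{tr}(Z_i(I-Z_i))=0$. Hence $\sum_{\mathcal I}\operatorname{tr}W_i=U$. Because $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, an update increases $\Phi$ by

$$\sum_{i\in\mathcal I}\ln\det(I+\alpha_kW_i)\ge\alpha_kU-\alpha_k^2R_k\ge\alpha_kU/2.$$

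Every completed epoch thus increases $\Phi$ by at least $U/2$. Whenever the algorithm passes Step 3, the arithmetic–geometric mean inequality gives

$$\Phi\le\nu\ln\Big(\frac1\nu\sum_i\operatorname{tr}Y_i\Big)\le\nu\ln\frac1\gamma.$$

So at most $1+2\nu\ln(1/\gamma)/U$ epochs reach Step 4. Counting the final solve and using $1\le U\le\nu$, the number of iterations is at most

$$1+12U^{1/3}\Big(1+\frac{2\nu\ln(1/\gamma)}U\Big)\le24\,\nu\,U^{-2/3}\ln\frac e\gamma.$$

This proves (8).

*The output.* Suppose that the algorithm stops at Step 4. Since $E<U$, fewer than $U$ active indices have $\|Z_i\|\ge1$. Every other active index satisfies $Y_i^{1/2}A_i(x)Y_i^{1/2}=I-Z_i\succ0$. Including the inactive indices, $A_i(x)\succ0$ fails for fewer than $2U=V$ indices. Since $V<N$, it holds for at least one index, so $t>0$. □

Inequality (9) explains the exponent. A short step is caused by a large residual, and discarding that sample raises $R_k$, which cannot exceed $U$. Within an epoch there are $O(\rho)$ steps longer than $1/\rho$ and $O(U/\rho^2)$ shorter ones. The two counts balance at $\rho\approx U^{1/3}$.

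*Remark 4.* Matrix square roots are not needed. With $S_i=A_i(x)+\tau I$, we have

$$\|Z_i\|^2=\operatorname{tr}\big((I-Y_iS_i)^2\big),\qquad Y_i^+=Y_i+\beta(Y_i-Y_iS_iY_i).$$

An iteration forms and solves one linear system of order $n+1$. This takes $O(N(ns^3+n^2s^2)+n^3)$ operations, the same as a standard interior-point iteration on these samples. With polynomially many processors it takes parallel time $O(\log^2(Nns))$, even if the system is singular (Borodin, von zur Gathen, and Hopcroft, 1982; Mulmuley, 1987).

We can now collect the properties of the randomized algorithm.

**Theorem 5.** *Run Algorithm 1 on problem (1) with independent samples and with $N$, $V$ given by (2).*

1. *The number of samples is $\lceil32h/\varepsilon\rceil$, which does not depend on $\gamma$.*
2. *The number of iterations is at most*
$$201\,\frac{s+1}{\varepsilon}\,h^{1/3}\ln\frac e\gamma.$$
*For fixed $s$, $\varepsilon$ and $\delta$, this is $O(n^{1/3}\ln(e/\gamma))$.*
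3. *The probability of returning a point that is not a probabilistic solution with accuracy $\varepsilon$ is at most $\delta$.*
4. *If the algorithm stops at Step 3, then $\mathcal S_\gamma=\emptyset$.*

**Proof.** Statement 1 is the definition of $N$. Statement 2 follows from (8), because $\nu/V=2(s+1)/\varepsilon$ and $2\le V\le17h$. By Theorem 3, a returned point violates at most $\varepsilon N/2$ samples, so statement 3 follows from Lemma 9 in Appendix A. Statement 4 follows from Theorem 2. □

A returned point satisfies at least one sampled LMI. Hence any block of $F$ that does not depend on $\theta$, such as a bound on a linear cost, holds exactly.

## 4. MODIFIED ALGORITHM

Theorem 5 is linear in $s/\varepsilon$. We now lower the exponent of this ratio in the leading term to $2/3$, at the cost of higher powers of the logarithm. The modified algorithm takes full steps, decreases the shift $\tau$ geometrically, and discards samples permanently. Define

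$$L\doteq\ln\frac{2\nu}\gamma,\qquad B\doteq\sqrt\nu\,L,$$

$$\eta\doteq\min\Big\{\frac1{12}\Big(\frac V{\nu^2L}\Big)^{1/3},\ \frac V{72\nu L}\Big\},\qquad\kappa\doteq\frac{36\eta\nu L}V,\qquad\bar\ell\doteq\Big\lceil\frac L\eta\Big\rceil. \tag{11}$$

Up to a constant, $B$ is the iteration bound of the usual short-step interior-point method. For $0<V<N$ we have $L>1$, $\eta<1$, $\kappa\le1/2$ and $\kappa L/\eta\ge1$.

**Algorithm 2.**

1. Set $Y_i:=I$ for all $i$, $\mathcal I:=\{1,\dots,N\}$ and $\ell:=1$.
2. If $\sum_{i=1}^N\operatorname{tr}Y_i>\nu/\gamma$, stop and report $\mathcal S_\gamma=\emptyset$.
3. Solve (3) with $\tau=(1-\eta)^\ell$. Call the iteration *accepted* if $\|Z_i\|\le1$ for all $i\in\mathcal I$, and *rejected* otherwise.
4. If it is accepted and $\ell=\bar\ell$, stop and return $z:=\xi/t$.
5. If it is accepted, apply (5) with $\beta=1$ and set $\ell:=\ell+1$.
6. Remove from $\mathcal I$ every $i$ whose residual at Step 3 satisfies $\|Z_i\|>\kappa$. Go to Step 2.

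**Theorem 6.** *Let $\theta_1,\dots,\theta_N$ be arbitrary and let $0<V<N$. Algorithm 2 stops after at most*

$$21\,B^{4/3}V^{-1/3}+72\,B^2/V+1 \tag{12}$$

*iterations. For $V\ge B$ this is $O(B(B/V)^{1/3})$. If it stops at Step 2, then $\mathcal S_\gamma=\emptyset$. If it stops at Step 4, then $t>0$ and $F(z,\theta_i)\succ0$ for all but at most $V$ indices $i$.*

**Proof.** There are at most $\bar\ell$ accepted iterations, and every rejected one removes an index, so the algorithm stops. All updates are admissible, so the claim about Step 2 follows from Theorem 2. Active weights remain positive definite because $\kappa\le1/2$.

*Notation.* For a family $M=(M_i)$ of symmetric matrices and an index set $\mathcal J$, define the seminorm

$$[M]_{Y,\mathcal J}\doteq\min_{x'}\Big(\sum_{i\in\mathcal J}\big\|Y_i^{1/2}(M_i-A_i(x'))Y_i^{1/2}\big\|^2\Big)^{1/2}.$$

It does not increase when $\mathcal J$ shrinks. If $0\preceq Y_i'\preceq cY_i$ for $i\in\mathcal J$, then

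$$[M]_{Y',\mathcal J}\le c\,[M]_{Y,\mathcal J}. \tag{13}$$

Indeed, $\operatorname{tr}(Y_i'HY_i'H)\le c\operatorname{tr}(Y_iHY_i'H)\le c^2\operatorname{tr}(Y_iHY_iH)$ for every symmetric $H$.

Let $Y^k$, $\mathcal I_k$, $\tau_k$ and $x_k$ be the data at Step 3 of iteration $k=0,\dots,T-1$. Put $\mathcal I_{k+1}=\{i\in\mathcal I_k:\|Z_i\|\le\kappa\}$, also for the last iteration, and define

$$r_k^2\doteq\sum_{i\in\mathcal I_k}\|Z_i\|^2,\qquad f_k^2\doteq\sum_{i\in\mathcal I_{k+1}}\|Z_i\|^2.$$

Then

$$r_k=[(Y^k)^{-1}-\tau_kI]_{Y^k,\mathcal I_k},\qquad[(Y^k)^{-1}-\tau_kI]_{Y^k,\mathcal I_{k+1}}\le f_k\le r_k. \tag{14}$$

A rejected iteration changes neither the weights nor the shift, so it gives $r_{k+1}\le f_k$.

*A uniform bound on the residuals.* Suppose that iteration $k$ performs an update. By (6), the residual of $(x_k,\tau_k)$ under the new weight is orthogonally similar to $Z_i^2$. This has two consequences:

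$$[(Y^{k+1})^{-1}-\tau_kI]_{Y^{k+1},\mathcal I_{k+1}}\le\kappa f_k, \tag{15}$$

$$[\tau_kI]_{Y^{k+1},\mathcal I_{k+1}}\le\Big(\sum_{i\in\mathcal I_{k+1}}\|I-Z_i^2\|^2\Big)^{1/2}\le\sqrt\nu. \tag{16}$$

The trial points are $x'=x_k$ in (15) and $x'=-x_k$ in (16). Since $\tau_{k+1}=\tau_k-\eta\tau_k$, the triangle inequality and (15) give

$$r_{k+1}\le\kappa f_k+[\eta\tau_kI]_{Y^{k+1},\mathcal I_{k+1}}. \tag{17}$$

By (16), $r_{k+1}\le r_k/2+\eta\sqrt\nu$. The trial point $x'=0$ gives $r_0\le\eta\sqrt\nu$. By induction,

$$r_k\le\bar r\doteq2\eta\sqrt\nu\qquad\text{for all }k. \tag{18}$$

*The residuals grow slowly.* Suppose again that iteration $k$ performs an update, and put $\tau'=\tau_k/(1-\eta)$. We claim that

$$[(Y^k)^{-1}-\tau'I]_{Y^k,\mathcal I_{k+1}}\le\kappa\bar r. \tag{19}$$

If this is the first update, then $Y^k=I$ and $\tau'=1$, so the left side is zero. Otherwise let $j<k$ be the previous iteration with an update. Then $Y^k=Y^{j+1}$, $\tau'=\tau_j$ and $\mathcal I_{k+1}\subseteq\mathcal I_{j+1}$, so (19) follows from (15) and (18).

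The families in (14) and (19) differ by $\eta\tau'I$, and $\tau_k\le\tau'$. Hence

$$[\eta\tau_kI]_{Y^k,\mathcal I_{k+1}}\le f_k+\kappa\bar r.$$

On $\mathcal I_{k+1}$ we have $Y_i^{k+1}\preceq(1+\kappa)Y_i^k$. Therefore (13) and (17) give

$$r_{k+1}\le\kappa f_k+(1+\kappa)(f_k+\kappa\bar r)\le f_k+4\kappa\bar r.$$

Together with $r_{k+1}+f_k\le2\bar r$, this yields

$$r_{k+1}^2-f_k^2\le8\kappa\bar r^2. \tag{20}$$

*Counting.* There are at most $\bar\ell-1<L/\eta$ updates. By (20), the squared residuals of all discarded indices add up to

$$\begin{aligned}\sum_{k=0}^{T-1}(r_k^2-f_k^2)&\le r_0^2+\sum_{k=0}^{T-2}(r_{k+1}^2-f_k^2)\\&\le\bar r^2\Big(1+\frac{8\kappa L}\eta\Big)\le36\kappa\eta\nu L=\kappa^2V.\end{aligned} \tag{21}$$

Each index outside $\mathcal I_T$ contributes more than $\kappa^2$ to (21), so there are at most $V$ such indices. Each rejected iteration contributes more than $1$, so the number of rejected iterations is at most

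$$\kappa^2V=\frac{1296\,\eta^2\nu^2L^2}V\le9B^{4/3}V^{-1/3}.$$

By (11), $\bar\ell\le12B^{4/3}V^{-1/3}+72B^2/V+1$. Adding the two counts proves (12).

*The output.* When the algorithm stops at Step 4, we have $\tau<e^{-L}=\gamma/(2\nu)$. Step 2 ensures $Y_i\preceq(\nu/\gamma)I$. Hence, for every $i\in\mathcal I_T$,

$$A_i(x)\succeq(1-\kappa)Y_i^{-1}-\tau I\succeq\Big(\frac\gamma{2\nu}-\tau\Big)I\succ0.$$

The set $\mathcal I_T$ is nonempty because $V<N$, so $t>0$. □

**Corollary 7.** *With independent samples and the choice (2), Algorithm 2 returns a point that is not a probabilistic solution with probability at most $\delta$. A report that $\mathcal S_\gamma=\emptyset$ is always correct. The number of iterations is*

$$O\big(h^{1/3}(s/\varepsilon)^{2/3}L^{4/3}+(s/\varepsilon)L^2\big).$$

**Proof.** Substitute $\nu/V=2(s+1)/\varepsilon$ and $V\le17h$ into Theorem 6 and apply Lemma 9. □

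Up to logarithmic factors, this is smaller than $\sqrt{ns/\varepsilon}$ by the factor $(n\varepsilon/s)^{1/6}$ whenever $s/\varepsilon\le n$. For scalar inequalities, it is smaller than the bound $\sqrt n$ of Lee and Sidford (2014) when $\varepsilon\gg n^{-1/4}$.

## 5. EXAMPLES

The comparisons in this section concern worst-case bounds. We report no simulations, and the constants above are too large to predict a gain on small problems.

First consider the $\mathcal H_\infty$ problem for linear parameter-varying systems used by Wada and Fujisaki (2008). It has two symmetric unknowns of order $n_x$, two Riccati inequalities and one coupling condition. With $n_d$ disturbances and $n_e$ controlled outputs, Schur complements give an LMI with $n=n_x(n_x+1)$ and $s=4n_x+n_d+n_e$. Table 1 lists the resulting bounds.

**Table 1.** Iteration bounds without logarithmic factors. The last column assumes fixed $\varepsilon$ and $n_d,n_e=O(n_x)$.

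| Method | General bound | $\mathcal H_\infty$ problem |
|---|---|---|
| Stochastic ellipsoid method | $n^2$ | $n_x^4$ |
| Optimal cutting plane method | $n$ | $n_x^2$ |
| Scenario program, interior-point method | $(ns/\varepsilon)^{1/2}$ | $n_x^{3/2}$ |
| Algorithm 1 | $n^{1/3}s/\varepsilon$ | $n_x^{5/3}$ |
| Algorithm 2 | $n^{1/3}(s/\varepsilon)^{2/3}+s/\varepsilon$ | $n_x^{4/3}$ |

Next let $\theta=(w,y)$, where $w$ lies in the unit ball and $y=\pm1$, and put $F(z,\theta)=y\,z^{\mathrm T}w$. Suppose that a unit vector separates the labels with margin $\gamma$. That vector belongs to $\mathcal S_\gamma$. For fixed $\varepsilon$ and $\delta$, Algorithm 1 then learns a linear classifier in parallel time $O(n^{1/3}\ln(e/\gamma)\log^2n)$. The earlier bounds known to us are either polynomial in $1/\gamma$ (Long and Servedio, 2013; Karmarkar, O'Carroll, and Sidford, 2026) or of order at least $\sqrt n$.

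The last example shows that probabilistic solutions of scalar inequalities already encode $\ell_1$ regression.

**Theorem 8.** *Let $C\in\mathbb R^{p\times d}$, $b\in\mathbb R^p$ and $\lambda\in(0,1]$. There is an explicit instance of (1) with $s=1$ and $n=d+p-1$, whose variables include $w\in\mathbb R^d$, with the following properties.*

1. *If $\min_w\|Cw-b\|_1\le1$, then $\mathcal S_\gamma\ne\emptyset$ for $\gamma=\lambda/(6p)$.*
2. *Every probabilistic solution with accuracy $\lambda/(112\ln(8p))$ satisfies $\|Cw-b\|_1\le1+\lambda$.*

**Proof.** Use the variables $w$ and $u\in\mathbb R^p$, and eliminate $u_p$ by the equation $\sum_ju_j=1+\lambda/2$. Put

$$v=Cw-b,\qquad\sigma=(u+v,\ u-v)\in\mathbb R^{2p}.$$

The entries of $\sigma$ add up to $2+\lambda$. Let $\theta\in[1,\infty)^{2p}$ have independent entries with $\mathcal P\{\theta_j\ge c\}=1/c$ for $c\ge1$, and define

$$F\doteq\frac{\theta^{\mathrm T}\sigma}{3\|\theta\|_1}.$$

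If $\|v\|_1\le1$, choose $u_j=|v_j|+(1+\lambda/2-\|v\|_1)/p$. All entries of $\sigma$ then lie in $[\lambda/(2p),3]$. This proves statement 1.

Now suppose that $\|v\|_1>1+\lambda$. Let $m_+$ and $m_-$ be the $\ell_1$ norms of the positive and negative parts of $\sigma$. Then $m_+-m_-=2+\lambda$ and $m_++m_-\ge2\|v\|_1$. Hence $m_->\lambda/2$ and $m_-/m_+>\lambda/7$. Put $c=4m_+\ln(8p)$.

The probability that some $\theta_j$ exceeds $8p$ is at most $1/4$, and $\theta_j\mathbf 1\{\theta_j\le8p\}$ has mean $\ln(8p)$. By Markov's inequality,

$$\mathcal P\Big\{\sum_{\sigma_j>0}\theta_j\sigma_j\le c\Big\}\ge\frac12.$$

For each negative entry, $\theta_j|\sigma_j|\ge c$ has probability $|\sigma_j|/c$. At least one of these events occurs with probability at least $1-e^{-m_-/c}\ge m_-/(2c)$. The positive and negative entries involve disjoint coordinates of $\theta$. By independence,

$$\mathcal P\{F\le0\}\ge\frac{m_-}{4c}>\frac{\lambda}{112\ln(8p)}.$$

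This proves statement 2. □

We may assume $d\le p$. Least squares determines the optimal $\ell_1$ value within a factor $\sqrt p$, so the possible scalings of $b$ can be tried in parallel. Suppose that problem (1) with $s=1$ could be solved in parallel time $n^c\operatorname{poly}(1/\varepsilon,\log(n/\gamma))$ for some $c<1/3$. Theorem 8 would then give the exponent $c$ for approximate $\ell_1$ regression. The best exponent known to us for that problem is $1/3$ (Chin et al., 2013; Ene and Vladu, 2019). This is a reduction and not an unconditional lower bound.

## 6. CONCLUSION

The violation probability allowed in a probabilistic design can be used to shorten the computation. For LMIs of fixed size, and at fixed accuracy and risk, $O(n^{1/3}\ln(e/\gamma))$ multiple-cut updates either give a probabilistic solution or certify that no normalized solution has margin $\gamma$. The modified algorithm improves the dependence on the matrix size and the accuracy.

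Both algorithms store all samples, and we claim no improvement in total work over cutting plane methods. We have not analyzed rounding errors. Whether the exponent $1/3$ is optimal remains open.

## REFERENCES

T. Alamo, R. Tempo, and E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54(11):2545–2559, 2009.

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47(3):207–217, 1993.

A. Borodin, J. von zur Gathen, and J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 52(3):241–256, 1982.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *Proceedings of NeurIPS*, 2019.

B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. *Mathematics of Operations Research*, 10(4):688–700, 1985.

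G. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5):742–753, 2006.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, 148(2):257–280, 2011.

H. H. Chin, A. Mądry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. *Proceedings of ITCS*, 2013.

P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proceedings of STOC*, 2011.

S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153(2):687–713, 2015.

I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674–675, 1967.

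A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *Proceedings of ICML*, 2019.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *Proceedings of STOC*, 2020.

S. Kanev, B. De Schutter, and M. Verhaegen. An ellipsoid algorithm for probabilistic robust controller design. *Systems & Control Letters*, 49(5):365–375, 2003.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. *Proceedings of FOCS*, 2014.

P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. *Journal of Machine Learning Research*, 14:3105–3128, 2013.

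A. Mądry. Navigating central path with electrical flows: From flows to matchings, and back. *Proceedings of FOCS*, 2013.

K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 7(1):101–104, 1987.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

Y. Oishi. Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica*, 43(3):538–545, 2007.

R. Tempo, G. Calafiore, and F. Dabbene. *Randomized Algorithms for Analysis and Control of Uncertain Systems*. Springer, London, 2004.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73(3):291–341, 1996.

A. Vladu. Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. *Proceedings of STOC*, 2025.

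T. Wada and Y. Fujisaki. Stochastic ellipsoid methods with multiple cuts. *Proceedings of the 17th IFAC World Congress*, Seoul, 2008.

## Appendix A. COMPLEMENTS TO THEOREM 5

The following bound is of a standard type; see Alamo, Tempo, and Camacho (2009).

**Lemma 9.** *Let $N$ be given by (2). With probability at least $1-\delta$, every $z\in\mathbb R^n$ that violates at most $\varepsilon N/2$ of $N$ independent samples is a probabilistic solution with accuracy $\varepsilon$.*

**Proof.** Let $C_z=\{\theta:F(z,\theta)\not\succ0\}$. Write $p(z)$ for its probability and $\hat p(z)$ for its frequency in the sample. Let $\Pi(2N)$ be the largest number of subsets that the sets $C_z$ induce on $2N$ points. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that, for $c>0$,

$$\mathcal P^N\big\{\exists z:\ p(z)-\hat p(z)>c\sqrt{p(z)}\big\}\le4\,\Pi(2N)\,e^{-Nc^2/4}. \tag{A.1}$$

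If $p(z)>\varepsilon$ and $\hat p(z)\le\varepsilon/2$, then the event in (A.1) occurs with $c=\sqrt\varepsilon/2$.

By Sylvester's criterion, whether $F(z,\theta)\succ0$ is determined by the signs of $s$ polynomials in $z$ of degree at most $s$. A list of $m\ge n$ such polynomials has at most $(8esm/n)^n$ sign patterns (Goldberg and Jerrum, 1995, Corollary 2.1). Taking $m=2Ns$ gives

$$\Pi(2N)\le(16eNs^2/n)^n.$$

We apply $\ln u\le\ln(a/e)+u/a$ with $u=16eNs^2/n$ and $a=512es^2/\varepsilon$, and obtain

$$\ln\Pi(2N)\le n\ln\frac{512s^2}\varepsilon+\frac{\varepsilon N}{32}.$$

The right side of (A.1) is therefore at most

$$4\exp\Big(n\ln\frac{512s^2}\varepsilon-\frac{\varepsilon N}{32}\Big)\le\delta.\qquad\square$$
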